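# How Batch Co-occurrence Shapes Geometry: A Spectral Analysis of Mini-Batch Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension at least $N-1$, the full-batch contrastive loss on $N$ pairs is minimized by a regular simplex. Cho et al. (2024) showed that the mini-batch loss has the same minimizers if all $\binom Nm$ batches of size $m$ are used. For $m\ge3$ it remained open which smaller schedules suffice, and what geometry the others produce. We study these questions through the centered second-moment matrix of the batch indicators. The two losses have the same minimizers exactly when the schedule is a 2-design. The optimal number of batches is therefore $N(N-1)/(m(m-1))$ whenever a Steiner system exists, and this number is asymptotically necessary even for approximate recovery. For spectrally homogeneous schedules we determine the optimal Gram matrix as a truncated linear function of the second-moment matrix. Random reshuffling then has a sharp threshold at an explicit number of epochs, of order $N^2/m$. Below the threshold every global minimizer loses a fraction of its rank, which we compute exactly. Random batches thus need $\Theta(N)$ times as many epochs as designed batches just to avoid dimensional collapse.

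## 1 Introduction

Contrastive learning trains two encoders to align matching pairs and separate the others (van den Oord et al., 2018; Radford et al., 2021). If the embeddings are free unit vectors of sufficient dimension, the full-batch optimum is known. Matching embeddings coincide and form a simplex equiangular tight frame (Lu and Steinerberger, 2022). This is also the geometry of Neural Collapse (Papyan et al., 2020).

In practice an item is contrasted only with the other members of its mini-batch. Cho et al. (2024) asked when this leaves the optimum unchanged. They summarize their answer as equivalence if and only if all $\binom Nm$ batches are selected. Necessity is proved for $m=2$. For larger $m$ they show failure when some pair of items never shares a batch. This leaves every schedule size between $N(N-1)/(m(m-1))$ and $\binom Nm$ undecided, including long runs of random reshuffling.

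Our approach comes from multi-label classification. Ma et al. (2026) summarize an arbitrary distribution of label sets by the centered second-moment matrix of their indicators. They combine its smallest eigenvalue $\kappa_m$ with an affine lower bound on the softmax loss. A batch schedule is also a distribution on sets of a fixed size, so the same matrix is available. We show that its smallest eigenvalue detects exact equivalence, and that its full spectrum gives the geometry when equivalence fails.

**Our Contributions.**

- **Resolution of the Equivalence Question.** The two losses have the same minimizers if and only if all pairs co-occur equally often. In particular, all $\binom Nm$ batches are not necessary in general.
- **Optimal Schedule Size.** Steiner systems give the smallest exact schedules. Allowing a vanishing error saves at most a vanishing fraction of the batches.
- **A Spectral Law.** For spectrally homogeneous schedules, we determine the optimal Gram matrix and its rank to leading order.
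- **A Sharp Threshold for Random Reshuffling.** We find the critical number of epochs, including its constant, and the limiting rank on both sides of it.

## 2 Related Works

**Optimal contrastive geometry.** Koromilas et al. (2024) identify the optima of several contrastive losses for one batch and in expectation. Nguyen et al. (2026) use a convex program over Gram matrices to treat imbalanced classes. Here all items have equal status, and the imbalance lies in how often they meet.

**Contrastive learning with fixed batches.** Cho et al. (2024) is the closest work. Lee et al. (2025) analyze one fixed partition into batches. Kini et al. (2024) characterize good batchings for supervised contrastive learning with nonnegative features, where the criterion is combinatorial. To our knowledge, the optimum for many overlapping random batches has not been determined before.

**Spectra and dimensional collapse.** HaoChen et al. (2021) study the spectrum of the graph of positive pairs, whereas our matrix records negative pairs. Jing et al. (2022) attribute dimensional collapse to augmentation and training dynamics. The collapse found here is a property of every global minimizer.

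**Sources of the techniques.** We take the centered matrix, its trace identity and its pairing with an affine bound from Ma et al. (2026), but use none of their theorems. Affine bounds of this kind appear in Zhu et al. (2021). Building nearly optimal correlation matrices from a spectral edge follows Montanari and Sen (2016). Truncated semicircle spectra also arise in quantum tomography (Scholten and Blume-Kohout, 2018).

## 3 Problem Setting

### 3.1 Basic Notation

**Schedules.** Let $2\le m\le N-1$. A *schedule* is a probability distribution $p$ on the $m$-subsets of $[N]$, and its *batches* are the sets in its support. It is *regular* if every item has inclusion probability $m/N$. An *epoch* is a partition of $[N]$ into batches. *Random reshuffling* with $T$ epochs gives equal weight to the batches of $T$ independent uniform partitions, counted with multiplicity. It is always regular.

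**Loss.** Fix a temperature $\tau>0$ and put $\beta=1/\tau$. For unit vectors $u_i,v_i\in\mathbb R^d$, let $M_{ij}=\langle u_i,v_j\rangle$. The symmetric InfoNCE loss is
$$
L_p(U,V)=\tfrac12\big[\mathcal L_p(M)+\mathcal L_p(M^\top)\big],\qquad
\mathcal L_p(M)=\mathbb E_{S\sim p}\,\frac1m\sum_{i\in S}\log\sum_{j\in S}e^{\beta(M_{ij}-M_{ii})}.
$$
The full-batch loss is the same expression with $m=N$. We set
$$
q=\frac1{e^\beta+m-1},\qquad \chi=\beta(1-q)\in[\beta/2,\beta].
$$

**Geometry.** Let $A$ be the Gram matrix of the vectors $(u_i+v_i)/2$, and $B$ that of the vectors $(u_i-v_i)/2$. Let $r(U,V)$ be the dimension of the span of all embeddings.

A *simplex configuration* has $u_i=v_i$ and $\langle u_i,u_j\rangle=-1/(N-1)$ for $i\ne j$. The *distortion* of a configuration is $\|A-I\|_F^2/N$. For a simplex it equals $1/(N-1)$.

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. A *correlation matrix* is positive semidefinite with unit diagonal.

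**Projection and spectral constant.** Let $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/N$, and let $y_S$ be the indicator of $S$. Define
$$
G=\mathbb E_{S\sim p}[y_Sy_S^\top],\qquad \kappa_m=\lambda_{\min}\big(\Pi G\Pi|_{\mathbf 1^\perp}\big),\qquad
\kappa^\star=\frac{m(N-m)}{N(N-1)},\qquad \bar g=\frac{m(m-1)}{N(N-1)}.
$$
Since $\operatorname{Tr}\Pi G\Pi=m(N-m)/N$, we always have $\kappa_m\le\kappa^\star$.

Let $w$ have zero diagonal and entries $w_{ij}=G_{ij}/\bar g$, and put $R=w-(J-I)$. The schedule is a *2-design* if $R=0$. Because $\sum_{j\ne i}G_{ij}=(m-1)G_{ii}$, every 2-design is regular, and every regular schedule satisfies
$$
R\mathbf 1=0,\qquad \Pi G\Pi=\kappa^\star\Pi+\bar gR. \tag{1}
$$

### 3.2 Assumptions

These assumptions are used only in Theorem 4.3. They concern a sequence of regular schedules with $N\to\infty$. The batch size may depend on $N$.

**Assumption 3.1 (Spectral homogeneity).** There are scales $s=s_N>0$ and an atomless probability measure $\mu$ such that $W=R/s$ has bounded operator norm and, for every continuous $h$,
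$$
\Big\|h(W)-\Big(\int h\,d\mu\Big)I\Big\|_{\max}\to0.
$$

Let $\mathbb E_i$ denote expectation over $S\sim p$ given $i\in S$. Define $K_i=\frac{N-1}{m-1}\mathbb E_i[y_{S\setminus i}y_{S\setminus i}^\top]$, indexed by $[N]\setminus i$.

**Assumption 3.2 (Expanding links).** $\max_i\big\|K_i-I-\frac{m-2}{N}J\big\|=o(m)$.

**Remark.** Assumption 3.1 says that every item sees the same spectrum. It implies that the eigenvalue distribution of $W$ tends to $\mu$, and that $\|R\|_{\max}=o(s)$. Assumption 3.2 is a form of local spectral expansion (Dinur and Kaufman, 2017). We verify both for random reshuffling wherever they are needed.

## 4 Main Results

**Theorem 4.1 (Exact equivalence).** Let $d\ge N-1$. For every schedule and temperature, the following are equivalent.

1. The mini-batch and full-batch losses have the same global minimizers.
2. They have a common global minimizer.
3. The schedule is a 2-design.
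4. The schedule is regular and $\kappa_m=\kappa^\star$.

**Theorem 4.2 (Number of batches).** Let $n_0=N(N-1)/(m(m-1))$.

1. Exact equivalence requires at least $n_0$ batches. This number suffices whenever a Steiner system with block size $m$ on $N$ points exists. For all $N$ and $m$, some weighted schedule with at most $\binom N2$ batches suffices.
2. If $d\ge2N$ and a schedule has at most $(1-\delta)n_0$ batches, then some global minimizer has distortion at least $c\delta$. Here $c>0$ is absolute.

For fixed $m$, Steiner systems exist for all large $N$ that satisfy the divisibility conditions (Lemma D.3).

The next theorem describes schedules that are not designs. For $\sigma\in[0,\infty)$, let $\theta$ be the unique number for which
$$
f(x)=(\theta-\sigma x)_+\quad\text{satisfies}\quad\int f\,d\mu=1, \tag{2}
$$
and put $\rho=\mu\{f>0\}$. For $\sigma=\infty$ put $\rho=0$.

**Theorem 4.3 (Spectral law).** Suppose that Assumption 3.1 holds, $s/\chi\to\sigma\in[0,\infty]$, and $\liminf d/N>\rho$. Take any sequence of global minimizers.

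**(a)** If $\sigma<\infty$ and Assumption 3.2 holds, then
$$
\|A-f(W)\|_F^2=o(N),\qquad \sum_i\|u_i-v_i\|^2\to0,\qquad \frac{r(U,V)}N\to\rho.
$$

**(b)** If $\sigma=\infty$, $s=o(N)$, and $\lambda_{\min}(W)\to x_0:=\min\operatorname{supp}\mu$, then
$$
\frac{\operatorname{Tr}A}N\to1,\qquad \frac{\langle W,A\rangle}N\to x_0,\qquad \frac{r(U,V)}N\to0.
$$

**Remark.** By (1), $W$ is a shifted and rescaled copy of $\Pi G\Pi$. In (a), the directions with the most co-occurrence lose variance first. In (b), almost all variance moves to the bottom of the spectrum, at $\kappa_m$. Both statements concern the exact rank. The condition on $d$ always holds for $d\ge2N$.

For random reshuffling, define
$$
T_c=\frac{4\tau^2N^2}{(m-1)(1-q)^2}.
$$
Let $\rho(\alpha)=1$ for $\alpha\ge1$. For $0\le\alpha\le1$, define $\rho(\alpha)$ through a parameter $\phi\in[0,\pi]$ by
$$
\rho=\frac{\phi-\sin\phi\cos\phi}{\pi},\qquad \sqrt\alpha=\frac{2\sin^3\phi}{3\pi}-\rho\cos\phi. \tag{3}
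$$

**Theorem 4.4 (Threshold for random reshuffling).** Let $m$ divide $N$, with $m=o(N)$ and $T/(m\log^4N)\to\infty$. Suppose that $T/T_c\to\alpha\in[0,\infty]$ and $\liminf d/N>\rho(\alpha)$. The following hold in probability, uniformly over global minimizers.

1. $r(U,V)/N\to\rho(\alpha)$. This limit is less than one exactly when $\alpha<1$, and it is zero when $\alpha=0$.
2. For $\alpha>0$, the eigenvalue distribution of $A$ tends to the law of $(\theta-\xi/(2\sqrt\alpha))_+$. Here $\xi$ is semicircular on $[-2,2]$, and $\theta$ makes the mean one.
3. The distortion tends to $1/(4\alpha)$ for $\alpha\ge1$, to a positive constant for $0<\alpha<1$, and to infinity for $\alpha=0$.

In this range, random reshuffling approaches the full-batch geometry if and only if $T\gg N^2/m$. The proofs are in Appendix B.

## 5 Worked Examples

The numbers below are evaluations of our formulas. We report no training experiments.

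**Designed schedules.** For $N=7$ and $m=3$, the seven lines of the Fano plane replace all 35 batches. If $m$ is a prime power and $N=m^k$, the affine lines of $\mathbb F_m^k$ form a Steiner system. Its parallel classes are epochs, so $(N-1)/(m-1)$ epochs give exact equivalence. For $N=4096$ and $m=64$ this is 65 epochs, while $T_c\approx1.07\times10^4$ at $\tau=0.1$.

**Rank under random reshuffling.** Formula (3) gives:

| $T/T_c$ | 1 | 0.515 | 0.292 | 0.045 | 0.0016 |
|---|---|---|---|---|---|
| Limiting $r/N$ | 1 | 0.909 | 0.804 | 0.500 | 0.196 |

Expanding (3) at $\phi=0$ gives $\rho(\alpha)\sim\frac2{3\pi}(15\pi/2)^{3/5}\alpha^{3/10}$ as $\alpha\to0$.

## 6 Conclusion and Future Perspectives

### 6.1 Summary of Key Contributions

A schedule preserves the simplex optimum exactly when it balances pairs. Random reshuffling balances them only up to a semicircular fluctuation, which determines the spectrum and rank of the optimum.

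### 6.2 Limitations and Future Work

We study global minimizers of a fixed schedule with free embeddings. We make no claim about SGD iterates or restricted encoders. The temperature is fixed, and the dimension is at least proportional to $N$. For $T\ll T_c$ we prove that the rank is $o(N)$. Whether it has order $N(T/T_c)^{3/10}$ when this ratio is polynomially small remains open.

## Appendix A. Proof Sketches

**(I) Designs.** The tangent plane of the loss at the simplex depends on the schedule only through pair frequencies. For a design it certifies optimality. For any other schedule the simplex is not stationary.

**(II) The spectral law.** The loss is convex in $(A,B)$. We show that $(f(W),0)$ nearly satisfies the optimality conditions, and curvature forces every minimizer close to it. This bounds the rank from below. To bound it from above, we approximate the exact dual matrix and use complementary slackness.

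**(III) Random schedules.** Permutation symmetry determines the covariance of $W$ exactly. A resolvent argument then gives an entrywise semicircle law.

## Appendix B. Proofs of the Main Results

Constants $c,C>0$ do not depend on $N$ or $m$. The symbol $o_F$ denotes a matrix of Frobenius norm $o(\sqrt N)$.

### B.1 A convex reformulation

Consider the program
$$
\min\ \mathcal L_p(A-B)\quad\text{over}\quad A,B\succeq0,\quad A_{ii}+B_{ii}=1. \tag{P}
$$
The pair $(A,B)$ of any embedding is feasible, and $(M+M^\top)/2=A-B$. Convexity gives $L_p(U,V)\ge\mathcal L_p(A-B)$.

Conversely, let a feasible pair have Gram vectors $a_i,b_i$. Then $u_i=(a_i,b_i)$ and $v_i=(a_i,-b_i)$ realize it, with $M=A-B$, in dimension $\operatorname{rank}A+\operatorname{rank}B\le2N$. Hence:

> (★) If some solution of (P) has $\operatorname{rank}A+\operatorname{rank}B\le d$, then the pair of every global minimizer in dimension $d$ solves (P).

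For a feasible pair, define $H_{ij}=2B_{ii}-B_{ij}$ and $t=A-I+H$. The matrix $t$ has zero diagonal, and $t_{ij}=M_{ij}-M_{ii}+1\in[-1,3]$ for $M=A-B$. Since $B_{ii}\le1$ and $\|B\|_F\le\operatorname{Tr}B\le N$,
$$
\|H\|_F\le3\sqrt{N\operatorname{Tr}B}. \tag{4}
$$
The loss of item $i$ in batch $S$ is $\ell(t_{i,S})$, where
$$
t_{i,S}=(t_{ij})_{j\in S\setminus i},\qquad \ell(x)=\log\Big(1+\sum_{j=1}^{m-1}e^{\beta(x_j-1)}\Big).
$$
The function $\ell$ is strictly convex.

For a regular schedule, the rows of $w$ sum to $N-1$. Using $\operatorname{Tr}A+\operatorname{Tr}B=N$, we obtain
$$
\langle w,t\rangle=-N+\mathbf 1^\top A\mathbf 1+\langle R,A\rangle+\langle2NI-J-R,B\rangle. \tag{5}
$$
The last term is at least $(N-\|R\|)\operatorname{Tr}B$.

### B.2 Proof of Theorem 4.1

Statements 3 and 4 are equivalent by (1), since $\operatorname{Tr}R=0$.

Assume statement 3. Put $t^\star=-1/(N-1)$, and let $\gamma>0$ be the common partial derivative of $\ell$ at $t^\star\mathbf 1$. The tangent bound and (5) give
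$$
L_p(U,V)\ge\ell(t^\star\mathbf 1)+\frac{\gamma\bar g}m\sum_{i\ne j}(t_{ij}-t^\star)
=\ell(t^\star\mathbf 1)+\frac{\gamma\bar g}m\big(\mathbf 1^\top A\mathbf 1+\langle2NI-J,B\rangle\big).
$$
Thus the minimum is $\ell(t^\star\mathbf 1)$, and simplex configurations attain it. Equality forces $B=0$. By strict convexity it also forces $t_{ij}=t^\star$ for all $i\neq j$, because every pair lies in a batch. So the minimizers are exactly the simplex configurations. The same argument applies with $m=N$, which proves statement 1.

Statement 1 implies statement 2. Under statement 2, some simplex $u_i=v_i=x_i$ minimizes $L_p$. Moving $u_i$ and $v_i$ together on the sphere shows that $\sum_{j\ne i}G_{ij}x_j$ is parallel to $x_i$. Every linear relation among the vertices of a regular simplex has equal coefficients. Hence $G_{ij}$ is constant over $j\ne i$, and symmetry of $G$ gives statement 3. ∎

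### B.3 Proof of Theorem 4.2

A 2-design covers every pair, so it has at least $n_0$ batches. The uniform distribution on a Steiner system is a 2-design with exactly $n_0$. In general, the pair-incidence vectors of the $m$-sets lie in an affine space of dimension $\binom N2-1$. Applying Carathéodory's theorem to their average gives a 2-design with at most $\binom N2$ batches.

For part 2, take a solution $(A,B)$ of (P). We may assume $\|A-I\|_F^2\le\delta(N-1)/16$, since otherwise we are done. Then at most $\delta(N-1)/4$ eigenvalues of $A$ are below $1/2$.

Let $\mathcal U$ be the space of symmetric matrices that are supported on uncovered pairs and annihilate the corresponding eigenvectors. There are at least $\delta\binom N2$ uncovered pairs, and each eigenvector imposes at most $N$ constraints. So $\dim\mathcal U\ge\delta N(N-1)/4$.

A standard Gaussian element $\Xi$ of $\mathcal U$ has $\mathbb E\|\Xi\|_F^2=\dim\mathcal U$. It is a conditional expectation of a standard Gaussian symmetric matrix, so Jensen's inequality gives $\mathbb E\|\Xi\|^2\le CN$. Hence some $\Delta\in\mathcal U$ has $\|\Delta\|=1/2$ and $\|\Delta\|_F^2\ge c\delta N$.

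Both pairs $(A\pm\Delta,B)$ are feasible and have the same loss as $(A,B)$. Both are realized in dimension $2N$. By the parallelogram law, one of them has distortion at least $c\delta$. ∎

### B.4 Proof of Theorem 4.3

We prove the claims for an arbitrary solution $(A,B)$ of (P), showing that $\operatorname{rank}A=(\rho+o(1))N$ and $\operatorname{rank}B=o(N)$. The theorem then follows from (★), together with
$$
\operatorname{rank}A\le r(U,V)\le\operatorname{rank}A+\operatorname{rank}B,\qquad \sum_i\|u_i-v_i\|^2=4\operatorname{Tr}B.
$$

For zero-diagonal matrices $t$, define
$$
F(t)=\frac{N-1}{(m-1)\beta q}\sum_i\mathbb E_i\big[\ell(t_{i,S})-\ell(0)\big],\qquad P(t)=\nabla F(t).
$$
This is an increasing affine transform of the objective of (P). It satisfies $F(0)=0$ and $P(0)=w$, so $F(t)\ge\langle w,t\rangle$. From now on $t$ belongs to the solution, $P=P(t)$, and $P^s=(P+P^\top)/2$.

**Step 1: Dual matrices.** The pair $A=B=I/2$ is strictly feasible. The KKT conditions therefore give a vector $z$ such that
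$$
Z=P^s+\operatorname{diag}(z)\succeq0,\qquad Z'=2\operatorname{diag}(P\mathbf 1)-P^s+\operatorname{diag}(z)\succeq0,\qquad ZA=Z'B=0.
$$
In particular, $\operatorname{rank}A\le\dim\ker Z$. For any correlation matrix $Y$,
$$
\langle Z,Y\rangle=\langle Z,Y-A\rangle-\langle Z',B\rangle=\langle P,Y-I-t\rangle\le F(Y-I)-F(t). \tag{6}
$$

We have $z_i=Z_{ii}\ge0$, and $(P\mathbf 1)_i\ge cN$ by Lemma C.1(i). So every $x$ in the range of $B$ satisfies $x^\top P^sx\ge cN\|x\|^2$. It follows that
$$
c^2N^2\operatorname{rank}B\le\|P\|_F^2\le C\|w\|_F^2\le C(N^2+N\|R\|^2).
$$
In both cases of the theorem $\|R\|=o(N)$, so $\operatorname{rank}B=o(N)$.

**Step 2: The Gram matrix in case (a).** Here $\|R\|=O(1)$ and $\|R\|_{\max}\to0$. Let $Y=Y_f$ be the matrix from Lemma C.2. Put
$$
\hat t=Y-I,\qquad x=t-\hat t=A-Y+H,
$$
and define the nonnegative quantities
$$
\mathcal B=F(t)-F(\hat t)-\langle P(\hat t),x\rangle,\qquad Q=\mathcal B+\mathbf 1^\top A\mathbf 1+N\operatorname{Tr}B.
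$$
Since $\|A\|\le N$, we have $\|A\mathbf 1\|^2\le N\,\mathbf 1^\top A\mathbf 1$. With (4), this gives $\|x\mathbf 1\|^2/N\le C(Q+1)$. Taylor's theorem, Lemma C.1(ii) and (4) now give
$$
\|x\|_F^2+\|A-Y\|_F^2\le C(Q+1). \tag{7}
$$

By Lemma C.1(iii), $P(\hat t)=w+\chi\hat t+o_F$. Applying (5) to $t$ and $\hat t$ yields
$$
\begin{aligned}
F(t)-F(\hat t)={}&\mathcal B+\mathbf 1^\top A\mathbf 1-\mathbf 1^\top Y\mathbf 1+\langle2NI-J-R,B\rangle\\
&+\langle R+\chi\hat t,A-Y\rangle+\chi\langle\hat t,H\rangle+\langle o_F,x\rangle.
\end{aligned} \tag{8}
$$
Here $\mathbf 1^\top Y\mathbf 1=o(N)$. Also $|\langle\hat t,H\rangle|\le C\sqrt N\operatorname{Tr}B$, because $\|\hat t\|=O(1)$.

Let $\psi(\lambda)=(\sigma\lambda-\theta)_+$. Then $\sigma\lambda+f(\lambda)=\theta+\psi(\lambda)$ and $f\psi=0$, so
$$
R+\chi\hat t=\chi(\theta-1)I+\chi\psi(W)+o_F. \tag{9}
$$
Moreover,
$$
\operatorname{Tr}(A-Y)=-\operatorname{Tr}B,\qquad \langle\psi(W),A\rangle\ge0,\qquad \langle\psi(W),Y\rangle=\langle\psi(W),Y-f(W)\rangle=o(N).
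$$
Substituting into (8) and using (7), we find for large $N$ that
$$
0\ge F(t)-F(\hat t)\ge\tfrac12Q-o(N)-o(\sqrt N)\sqrt{Q+1}\ge\tfrac14Q-o(N).
$$
Therefore
$$
Q=o(N),\qquad F(\hat t)-F(t)=o(N). \tag{10}
$$
This proves $\operatorname{Tr}B\to0$ and, by (7), $A=f(W)+o_F$.

**Step 3: The rank in case (a).** For $\varepsilon>0$, let $k_\varepsilon$ count the eigenvalues of $f(W)$ above $\varepsilon$. The Eckart–Young theorem gives $\varepsilon^2(k_\varepsilon-\operatorname{rank}A)\le\|A-f(W)\|_F^2$. Letting $N\to\infty$ and then $\varepsilon\to0$ shows that $\liminf\operatorname{rank}A/N\ge\rho$.

For the upper bound, Lemma C.1(i), (7) and (10) give $P=P(\hat t)+o_F$. By (9),
$$
Z/\chi=J/\chi+\psi(W)+\operatorname{diag}(\delta)+o_F
$$
for some vector $\delta$. By (6) and (10), $\langle Z,Y_f\rangle=o(N)$. Lemma C.3 with $h=f$ gives $\dim\ker Z\le(\mu\{\psi=0\}+o(1))N$. Finally, $\mu\{\psi=0\}=\rho$. For $\sigma>0$ this holds because $\mu$ is atomless, and for $\sigma=0$ both sides equal one.

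**Step 4: Case (b).** Now $s\to\infty$ and $\|w\|_{\max}=o(s)$. Since $\lambda_{\min}(R)\le0$ and $\operatorname{Tr}A\le N$, identity (5) gives
$$
0=F(0)\ge F(t)\ge\langle w,t\rangle\ge sN(x_0-o(1))+(N-\|R\|)\operatorname{Tr}B. \tag{11}
$$
Hence $\operatorname{Tr}B=O(s)=o(N)$, and $\operatorname{Tr}A/N\to1$.

Fix $\varepsilon>0$. Choose a continuous $h\ge0$ that vanishes on $[x_0+\varepsilon,\infty)$ and has $\int h\,d\mu=1$. By (5) and Lemmas C.1(i) and C.2,
$$
F(Y_h-I)\le s\langle W,Y_h\rangle+O(N)+C\|w\|_{\max}\|Y_h\|_F^2\le sN(x_0+\varepsilon+o(1)). \tag{12}
$$
By (5), $s\langle W,A\rangle-N\le F(t)\le F(Y_h-I)$. Also $\langle W,A\rangle\ge N\lambda_{\min}(W)$. As $\varepsilon$ is arbitrary, $\langle W,A\rangle/N\to x_0$.

The function $\mathcal D=F-\langle w,\cdot\rangle$ is nonnegative, and $\mathcal D(t)=O(sN)$ by (11). Take $\Lambda=C\|w\|_{\max}$ with $C$ large. By Lemma C.1(i), the point $t'=t-(P-w)/\Lambda$ has entries in $[-4,4]$, and
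$$
0\le\mathcal D(t')\le\mathcal D(t)-\|P-w\|_F^2/(2\Lambda).
$$
Thus $\|P-w\|_F^2=o(s^2N)$. With $\psi(\lambda)=(\lambda-x_0)_+$, it follows that
$$
Z/s=J/s+\psi(W)+\operatorname{diag}(\delta)+o_F
$$
for some vector $\delta$.

By (6), (11) and (12), $\langle Z/s,Y_h\rangle\le\varepsilon N+o(N)$. Also $\int\psi h\,d\mu\le\varepsilon$ and $\|Y_h\|/s\to0$. Lemma C.3 gives $\dim\ker Z\le(\mu\{x_0\}+o(1))N=o(N)$. ∎

### B.5 Proof of Theorem 4.4

Lemma C.4 verifies the hypotheses of Theorem 4.3 in probability, with $\mu$ semicircular and $\sigma=1/(2\sqrt\alpha)$. Every subsequence has a further subsequence along which they hold almost surely, since a countable dense family of functions $h$ suffices. Theorem 4.3 applies to every choice of minimizers. Its conclusions therefore hold in probability and uniformly.

For $\alpha\ge1$, equation (2) gives $\theta=1$ and $f(x)=1-\sigma x$ on $[-2,2]$. So $\rho=1$, and the distortion tends to $\sigma^2$.

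For $0<\alpha<1$, write $\theta/\sigma=-2\cos\phi$ and $x=-2\cos\omega$, so that $d\mu=\frac2\pi\sin^2\omega\,d\omega$. Then
$$
\rho=\frac2\pi\int_0^\phi\sin^2\omega\,d\omega,\qquad
\frac1\sigma=\frac4\pi\int_0^\phi(\cos\omega-\cos\phi)\sin^2\omega\,d\omega.
$$
These identities are (3), with $0<\phi<\pi$. The distortion tends to $\int(f-1)^2d\mu>0$.

Part 2 follows from the Hoffman–Wielandt inequality. For $\alpha=0$, the distortion diverges because $\|A\|_F^2\ge(\operatorname{Tr}A)^2/\operatorname{rank}A$. ∎

## Appendix C. Technical Spectral Lemmas

**Lemma C.1 (Curvature).** Let the schedule be regular. Let $t$ and $x$ have zero diagonal, with $\|t\|_{\max}\le4$.

(i) We have $cw_{ij}\le P_{ij}(t)\le Cw_{ij}$ and $0\le\nabla^2F(t)[x,x]\le C\sum_{ij}w_{ij}x_{ij}^2$.

If also $\|R\|_{\max}\to0$ and Assumption 3.2 holds, then:

(ii) For large $N$, $\|x\|_F^2\le C\,\nabla^2F(t)[x,x]+3\|x\mathbf 1\|^2/N$.

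(iii) If $\hat t$ has zero diagonal, $\|\hat t\|=O(1)$ and $\|\hat t\|_{\max}\to0$, then $P(\hat t)=w+\chi\hat t+o_F$.

*Proof.* Fix $i\in S$. Let $\pi_0$ and $(\pi_j)_{j\in S\setminus i}$ be probabilities proportional to $e^\beta$ and $e^{\beta t_{ij}}$. Each lies in $[cq,Cq]$. We have $\partial_j\ell=\beta\pi_j$, and the Hessian of $\ell$ is the quadratic form
$$
\beta^2\min_{a\in\mathbb R}\Big[\pi_0a^2+\sum_{j\in S\setminus i}\pi_j(x_{ij}-a)^2\Big]. \tag{13}
$$
Also $\Pr(j\in S\mid i\in S)=\frac{m-1}{N-1}w_{ij}$. Part (i) follows, taking $a=0$ for the upper bound on the Hessian.

Replacing each probability in (13) by $cq$ bounds it below by $cq[\sum_jx_{ij}^2-\frac1m(\sum_jx_{ij})^2]$. Write $x_i$ for the off-diagonal part of row $i$. Then
$$
\nabla^2F(t)[x,x]\ge c\sum_i\Big[\sum_jw_{ij}x_{ij}^2-\frac{x_i^\top K_ix_i}m\Big]
\ge c\Big[\Big(1-\frac1m-o(1)\Big)\|x\|_F^2-\frac{\|x\mathbf 1\|^2}N\Big].
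$$
Since $m\ge2$, this proves (ii).

On the segment from $0$ to $\hat t$, all probabilities in (13) change by a factor $1+o(1)$. By (i), the Hessian of $F$ then changes by $o(1)$ in operator norm. Hence $P(\hat t)=w+\nabla^2F(0)\hat t+o_F$. Because $q\le1/m$, the Hessian at zero acts on row $i$ as
$$
\beta\big[\operatorname{diag}((w_{ij})_{j\ne i})-qK_i\big]=\chi I-\beta q\frac{m-2}NJ+o(1)
$$
in operator norm, uniformly in $i$. Applied to $\hat t$, the $J$ term has squared Frobenius norm at most $\beta^2\|\hat t\mathbf 1\|^2/N=O(1)$. This proves (iii). ∎

**Lemma C.2 (Test matrices).** Under Assumption 3.1, let $h\ge0$ be continuous with $\int h\,d\mu=1$. For large $N$ there is a correlation matrix $Y_h$ with
$$
\|Y_h\|=O(1),\qquad\|Y_h-I\|_{\max}\to0,\qquad Y_h=h(W)+o_F,\qquad\|Y_h\mathbf 1\|=o(\sqrt N).
$$

*Proof.* Since $W\mathbf 1=0$, we have $X:=\Pi h(W)\Pi=h(W)-h(0)J/N$. This matrix is positive semidefinite, has bounded norm and annihilates $\mathbf 1$. Also $\|X-I\|_{\max}\to0$. Rescale its rows and columns to obtain unit diagonal, and call the result $Y_h$. Then $\|Y_h-X\|\to0$, which gives all four claims. ∎

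**Lemma C.3 (Kernel of a dual matrix).** Under Assumption 3.1, let $\psi\ge0$ be continuous and let
$$
Z=\gamma_NJ+\psi(W)+\operatorname{diag}(\delta)+o_F\succeq0,\qquad 0\le\gamma_N=O(1).
$$
Suppose there is a constant $C_0$ such that, for each $\varepsilon\in(0,1)$, some $h$ as in Lemma C.2 satisfies
$$
\int\psi h\,d\mu\le\varepsilon,\qquad\langle Z,Y_h\rangle\le\varepsilon N+o(N),\qquad\limsup\gamma_N\|Y_h\|\le C_0.
$$
Then $\dim\ker Z\le(\mu\{\psi=0\}+o(1))N$.

*Proof.* Fix $\varepsilon$, and put $Y=Y_h$ and $\Sigma=\operatorname{diag}(\operatorname{sign}\delta)$. Expand $\operatorname{Tr}(\Sigma ZY)$ using the four terms of $Z$.

- The diagonal term contributes $\|\delta\|_1$.
- The $J$ term and the $o_F$ term contribute $o(N)$, by Lemma C.2.
- Since $\psi(W)Y=(\psi h)(W)+o_F$, the remaining term has absolute value at most $\varepsilon N+o(N)$, by Assumption 3.1.

Both $Z$ and $Y$ are positive semidefinite, so Cauchy–Schwarz gives
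$$
\operatorname{Tr}(\Sigma ZY)\le\langle Z,Y\rangle^{1/2}\langle Z,\Sigma Y\Sigma\rangle^{1/2}.
$$
Moreover,
$$
\langle Z,\Sigma Y\Sigma\rangle\le\gamma_NN\|Y\|+N\|\psi(W)\|+\|\delta\|_1+o(N).
$$
For large $N$ we conclude that
$$
\|\delta\|_1\le2\varepsilon N+\sqrt{2\varepsilon N(CN+\|\delta\|_1)},
$$
with $C$ independent of $\varepsilon$. Hence $\|\delta\|_1=o(N)$.

Let $\mathcal P$ project onto $\ker Z\cap\mathbf 1^\perp$, which has codimension at most one in $\ker Z$. From $\langle Z,\mathcal P\rangle=0$ we get $\langle\psi(W),\mathcal P\rangle=o(N)$. If $k$ eigenvalues of $\psi(W)$ are at most $\varepsilon$, this inner product is at least $\varepsilon(\operatorname{rank}\mathcal P-k)$. Thus $\limsup\operatorname{rank}\mathcal P/N\le\mu\{\psi\le\varepsilon\}$. Let $\varepsilon\to0$. ∎

**Lemma C.4 (Spectrum of random reshuffling).** Suppose that $m=o(N)$ and $T/(m\log^4N)\to\infty$. Then Assumption 3.1 holds in probability, with $\mu$ semicircular on $[-2,2]$ and $s^2\sim N^2/(T(m-1))$. Also $\|W\|\to2$ and $\lambda_{\min}(W)\to-2$ in probability. If $\liminf T/T_c>0$, then Assumption 3.2 holds in probability.

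*Proof.* Let $C_e$ have zero diagonal and indicate the pairs that share a batch in epoch $e$. Put
$$
\nu=\frac{m-1}{N-1},\qquad D=T(m-1)(1-\nu),\qquad X_e=\frac{C_e-\nu(J-I)}{\sqrt D},\qquad s=\frac{\sqrt D}{T\nu}.
$$
Then $W=R/s=\sum_eX_e$. The summands are independent and centered. They satisfy $\|X_e\|_F^2=N/T$ and $\|X_e\|\le\eta:=m/\sqrt D$. By hypothesis, $\eta\log^2N\to0$.

*Covariance and norm.* Each $X_e$ lies in the space $\mathcal V$ of symmetric matrices with zero diagonal and zero row sums. This is the irreducible representation of the symmetric group indexed by $(N-2,2)$, of dimension $N(N-3)/2$. The covariance of $X_e$ commutes with permutations, so it is scalar on $\mathcal V$. Taking its trace shows that it equals $v^2/T$ times the projection onto $\mathcal V$, where $v^2=2/(N-3)$.

Symmetry also gives $\mathbb EX_e^2=\frac{N}{T(N-1)}\Pi$. Lemma D.1 with $u=2\log N$ now gives $\|W\|\le2+o(1)$ with probability tending to one.

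*Resolvent entries.* Fix $\zeta$ with $\operatorname{Im}\zeta>0$; constants may depend on $\zeta$. Let $\mathcal G=(W-\zeta)^{-1}$ and $\mathcal G_e=(W-X_e-\zeta)^{-1}$. Then
$$
\mathcal G-\mathcal G_e=-\mathcal G_eX_e\mathcal G_e+\mathcal G_eX_e\mathcal GX_e\mathcal G_e. \tag{14}
$$
Each entry of (14) is $O(\eta)$. Condition on the other epochs. By the covariance formula, an entry of the first term has second moment at most $Cv^2/T$. By the formula for $\mathbb EX_e^2$, an entry of the second term has second moment at most $C\eta^2/T$.

Since $\mathcal G_e$ does not depend on epoch $e$, the Doob martingale of $\mathcal G_{ij}$ has increments $O(\eta)$ and total conditional variance $O(v^2+\eta^2)$. Lemma D.2, applied to real and imaginary parts, and a union bound give $\|\mathcal G-\mathbb E\mathcal G\|_{\max}\to0$ in probability.

By symmetry, the diagonal entries of $\mathbb E\mathcal G$ have a common value $b_N$. Its off-diagonal entries are also equal to one another, so they tend to zero because $\|\mathbb E\mathcal G\|\le C$.

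*The limit.* Write $\operatorname{tr}=\operatorname{Tr}/N$. From $1+\zeta\operatorname{tr}\mathcal G=\sum_e\operatorname{tr}X_e\mathcal G$ and (14),
$$
1+\zeta b_N=-\sum_e\mathbb E\operatorname{tr}(X_e\mathcal G_eX_e\mathcal G_e)+O(\eta).
$$
An orthonormal basis $(V_a)$ of all real symmetric matrices satisfies $\sum_aV_aKV_a=\frac12((\operatorname{Tr}K)I+K^\top)$ for every matrix $K$. Restricting to a basis of $\mathcal V$ removes $2N$ elements, each with $|\operatorname{Tr}(V_aKV_aK)|\le\|K\|^2$. Thus, conditionally on the other epochs,
$$
\mathbb E\operatorname{tr}(X_e\mathcal G_eX_e\mathcal G_e)=\frac1T\big[(\operatorname{tr}\mathcal G_e)^2+O(1/N)\big].
$$
Since $\operatorname{tr}\mathcal G_e=\operatorname{tr}\mathcal G+O(\eta)$ and $\operatorname{tr}\mathcal G$ concentrates, $1+\zeta b_N+b_N^2\to0$. Exactly one root of this quadratic lies in the closed upper half-plane, namely the Stieltjes transform of the semicircle law. So $b_N$ converges to it.

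The functions $(x-\zeta)^{-1}$ and their conjugates span a dense subspace of $C([-3,3])$. Together with the norm bound, this proves Assumption 3.1. The limits of $\|W\|$ and $\lambda_{\min}(W)$ follow.

*Links.* For each $i$, the matrix $K_i/(m-1)$ is an average of $T$ independent positive semidefinite matrices of norm $1/\nu$. Its mean has norm one, because
$$
\mathbb EK_i=\frac{N-m}{N-2}I+\frac{m-2}{N-2}J.
$$
For $\varepsilon\in(0,1)$, Lemma D.2 gives
$$
\Pr\big(\max_i\|K_i-\mathbb EK_i\|>\varepsilon m\big)\le2N^2e^{-c\varepsilon^2T\nu}.
$$
If $\liminf T/T_c>0$, then $T\nu\ge cN$, so this probability tends to zero. Finally, $\|\mathbb EK_i-I-\frac{m-2}NJ\|=O(m/N)$, which proves Assumption 3.2. ∎

## Appendix D. Standard Tool Lemmas from Prior Work

**Lemma D.1 (Brailovskaya and van Handel, 2024).** Let $X$ be a sum of independent, centered, real symmetric $N\times N$ matrices, each of norm at most $\eta$. Put $\varsigma^2=\|\mathbb EX^2\|$ and $v^2=\sup_{\|K\|_F\le1}\mathbb E\langle X,K\rangle^2$. There is an absolute constant $C$ such that, for $u\ge0$, with probability at least $1-CNe^{-u}$,
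$$
\|X\|\le2\varsigma+C\big(\sqrt{v\varsigma}\,\log^{3/4}N+v\sqrt u+\eta^{1/3}\varsigma^{2/3}u^{2/3}+\eta u\big).
$$
This is their sharp concentration inequality, combined with the bounds $\|X_{\rm free}\|\le2\varsigma$ and $\sigma_*(X)\le v$.

**Lemma D.2 (Tropp, 2012; Freedman, 1975).** Let $X$ be a sum of independent, centered, symmetric $n\times n$ matrices, each of norm at most $L$, with $\|\mathbb EX^2\|\le V$. Then
$$
\Pr(\|X\|\ge\varepsilon)\le2n\exp\Big(-\frac{\varepsilon^2}{2V+2L\varepsilon/3}\Big).
$$
The same bound with $n=1$ holds for a real martingale started at zero, if its increments are bounded by $L$ and its conditional variances sum to at most $V$.

**Lemma D.3 (Wilson, 1975).** A Steiner system is a family of $m$-subsets of $[N]$ that contains each pair exactly once. For fixed $m$, one exists for every sufficiently large $N$ with $(m-1)\mid(N-1)$ and $m(m-1)\mid N(N-1)$.
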